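# Strong convergence of a splitting algorithm for entire monotone operators: the critical decay of the Taylor coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a splitting algorithm, with no viscosity or projection step, for smooth monotone operators on a Hilbert space. The $k$th Taylor coefficients of the operators are assumed to be at most $K^ke^{-w_k}$ on bounded sets, where $w_k/k$ increases to infinity. For gradient operators, under standard solvability, cocoercivity and step size assumptions, strong convergence is guaranteed if and only if $\sum w_kk^{-7/3}=\infty$. In particular, the proximal point algorithm and the gradient method can fail to converge in norm for an entire convex function that has a minimizer. For operators that need not be gradients, and for constant parameters, the condition $\sum k^{-3}\log w_k=\infty$ is sufficient. It covers polynomial operators of every degree, and it is sharp up to a factor $\log^2k$ in the series.

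**Keywords:** monotone operator; proximal point algorithm; strong convergence; entire convex function; Chebyshev polynomial

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. A mapping $A:H\to H$ is *monotone* on a set $C$ if $\langle Ax-Ay,x-y\rangle\ge0$ for $x,y\in C$. It is *$\alpha$-inverse-strongly monotone* on $C$, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$
A mapping $S$ is *$\kappa$-strictly pseudocontractive* on $C$, where $0\le\kappa<1$, if $I-S$ is $\frac{1-\kappa}2$-inverse-strongly monotone on $C$. Its fixed point set is written $F(S)$. A continuous monotone mapping $B:H\to H$ is maximal monotone, so its resolvents $J_r=(I+rB)^{-1}$ are everywhere defined and nonexpansive.

To find a point of $\Omega=F(S)\cap(A+B)^{-1}(0)$, consider the algorithm
$$\begin{cases}y_n=J_{r_n}(x_n-r_nAx_n+e_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\gamma_ny_n+(1-\gamma_n)Sy_n\big).\end{cases}\tag{1.1}$$
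It contains the proximal point algorithm [1] and the gradient method. Cho, Qin and Wang [2] obtained strong convergence by placing a viscosity step before each iteration of (1.1). Some such device is needed in general. This is shown by the counterexamples of Baillon [3] for gradient flows, Güler [4] for the proximal point algorithm and Hundal [5] for alternating projections; see also [6] and the recent simplification [7].

The unmodified methods do converge strongly for affine operators and for operators that are odd about a solution [8, 9]. Oddness can be relaxed to suitable inequalities [10, 11], and the affine theory has recently been extended to accelerated methods [12]. For analytic gradients, the Łojasiewicz–Simon theory gives convergence under compactness and Fredholm assumptions [13], but the gradient inequality on which it rests can fail in Hilbert space [14]. The counterexamples above come from nonsmooth functions or from projections onto cones. To our knowledge, it was not known whether analyticity, or some stronger regularity, makes the viscosity step unnecessary.

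We measure regularity as follows. A *weight* is a sequence $w=(w_k)_{k\ge1}$ such that $w_1\ge1$ and $w_k/k$ is nondecreasing and unbounded. Let $\mathcal E(w)$ be the class of $C^\infty$ mappings $T:H\to H$ such that, for every $R>0$, there is $K$ with
$$\|D^kT(x)\|\le K^kk!\,e^{-w_k},\qquad k\ge1,\ \|x\|\le R.$$
These mappings are *entire*: each is the sum of its Taylor series on all of $H$. Continuous polynomials belong to every class $\mathcal E(w)$.

Our convergence theorems use the following assumptions.

- (a) $A,B,S\in\mathcal E(w)$, $B$ is monotone on $H$, and $\Omega$ contains a point $p$.
- (b) On the closed ball $C$ with center $p$ and radius $R$, $A$ is $\alpha$-inverse-strongly monotone and $S$ is $\kappa$-strictly pseudocontractive.
- (c) $\beta_n\ge0$, $\gamma_n\ge\kappa$, $\sup\beta_n<1$, $\sup\gamma_n<1$, $\inf(\beta_n+\gamma_n)>\kappa$, and $0<\inf r_n\le\sup r_n<2\alpha$.
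- (d) $\|x_0-p\|+\sum\|e_n\|\le R$.

Condition (b) is imposed only on a ball because a globally Lipschitz polynomial is affine. Under (a)–(d), the results are these.

| Operators | Strong convergence always holds if | It can fail if |
|---|---|---|
| gradients | $\sum w_kk^{-7/3}=\infty$ | $\sum w_kk^{-7/3}<\infty$ |
| general, with constant parameters | $\sum k^{-3}\log w_k=\infty$ | $\sum k^{-3}\log^2k\,\log w_k<\infty$ |

Thus the critical size of the Taylor coefficients is $\exp(-k^{4/3})$ for gradients and roughly $\exp(-\exp k^2)$ in general. No compactness, symmetry or error bound is assumed.

Three ideas in the proofs are borrowed. Testing against a reflected iterate is due to Bruck [8]. Comparing two iterates at a fixed lag comes from the theory of odd mappings [9, 10]. Building a counterexample from successive quarter turns goes back to Baillon [3] and Hundal [5]. What we add is a substitute for symmetry, obtained from Chebyshev's inequality and summed over scales, and polynomial constructions that match it.

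Section 2 contains the convergence theorems and the counterexamples. Section 3 treats convex minimization, evolution equations and unbounded polynomial operators.

The letter $K$ denotes constants that may change from line to line. For $u\ge0$ put
$$N(u)=\min\{k\ge1:w_k\ge2u\}.$$
Then $N$ is nondecreasing, $N(u)=o(u)$, and $N(u+k)\le N(u)+2k$ for integers $k\ge0$.

Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$ for $[0,1]$, and let
$$g(t)=2\operatorname{arcsinh}\sqrt{\operatorname{dist}(t,[0,1])}.$$
Then $|\mathrm{Ch}_d|\le1$ on $[0,1]$, and $|\mathrm{Ch}_d|=\cosh(dg)$ elsewhere.

**Lemma 1.1** (i) *If $P$ is a polynomial of degree at most $d$ and $|P|\le1$ on $[0,1]$, then $|P|\le e^{dg}$ on $\mathbb R$ and $|P'|\le2d^2$ on $[0,1]$. Moreover, $|P^{(k)}|\le k!K^d$ on $[-R,R]$ for all $k$, with $K$ depending only on $R$.*

(ii) *For $L\ge1$ and $0<\varepsilon\le1/4$ there is a polynomial $q$ of degree at most $K\sqrt L\log(1/\varepsilon)$, with $K$ absolute, such that $|1-bq(b)|\le\varepsilon$ for $b\in[1/L,5]$.*

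Part (i) consists of the classical inequalities of Chebyshev, Markov and Bernstein, the last combined with Cauchy's estimates; see [15]. For (ii), let $1-bq(b)$ be the Chebyshev polynomial for $[1/L,5]$ of degree $\lceil\sqrt{5L}\log(2/\varepsilon)\rceil$, normalized to equal $1$ at $b=0$.

**Lemma 1.2** *Let $T\in\mathcal E(w)$ be monotone on a closed ball $C$ centered at $0$, let $T0=0$, and put $E(x)=\langle Tx,x\rangle$. There is $K$ such that, for $x,y\in C$, $u\ge0$, $N=N(u)$ and $0<c\le1$,*
$$E(-cx)\le c\,e^{2N\sqrt c}\big(E(x)+Ke^{-u}\big),\tag{1.2}$$
$$\langle Tx-Ty,x-y\rangle\le KN^2\big(E(x)+E(y)+e^{-u}\big),\tag{1.3}$$
$$\langle Tx-Ty,x-y\rangle\le KE(x)+Ke^{4N}\big(E(y)+e^{-u}\big).\tag{1.4}$$

*Proof* The function $h(t)=\langle T(tx),x\rangle$ is nondecreasing on $[-1,1]$, with $h(0)=0$, $h(1)=E(x)$ and $E(-cx)=c|h(-c)|$. Let $R$ be the radius of $C$. The Taylor polynomial of $h$ of degree $N-1$ approximates it on $[-1,1]$ within
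$$\varepsilon=K_0^NR^{N+1}e^{-w_N}\le Ke^{-w_N/2}\le Ke^{-u},$$
where $K_0$ comes from the definition of $\mathcal E(w)$. This polynomial is bounded by $E(x)+\varepsilon$ on $[0,1]$. Lemma 1.1 gives $|h(-c)|\le e^{2N\sqrt c}(E(x)+\varepsilon)+\varepsilon$, which proves (1.2).

Monotonicity says that $\langle Ta,b\rangle+\langle Tb,a\rangle\le E(a)+E(b)$. Let $\sigma=N^{-2}$. Apply this inequality to the pairs $(x,-cy)$, $(-\sigma x,y)$ and $(-\sigma x,-cy)$, divide by $c$, $\sigma$ and $\sigma c$ respectively, and add. The terms on the left containing $T(-\sigma x)$ or $T(-cy)$ cancel, leaving
$$-\langle Tx,y\rangle-\langle Ty,x\rangle\le\frac{E(x)+E(-cy)}c+\frac{E(-\sigma x)+E(y)}\sigma+\frac{E(-\sigma x)+E(-cy)}{\sigma c}.$$
Add $E(x)+E(y)$ to both sides and use (1.2). The choice $c=\sigma$ gives (1.3), and $c=1$ gives (1.4). ∎

Under (a)–(c), each exact step of (1.1) is a nonexpansive self-mapping of $C$ that fixes $\Omega\cap C$. By (d), the inexact iterates also remain in $C$. They stay within $\sum_{n\ge k}\|e_n\|$ of the exact orbit started from $x_k$ at time $k$. Since $\Omega$ is closed, it suffices to prove strong convergence when $e_n\equiv0$.

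After a translation we may also take $p=0$. We then write
$$T_1=A-A0,\qquad T_2=B-B0,\qquad T_3=I-S,\qquad E_j(x)=\langle T_jx,x\rangle,$$
and $y_{n,1}=x_n$, $y_{n,2}=y_{n,3}=y_n$. Since $x_n-y_n=r_n(T_1x_n+T_2y_n)$, we have
$$x_n-x_{n+1}=\sum_{j=1}^3\lambda_{n,j}T_jy_{n,j},\tag{1.5}$$
where $\lambda_{n,1}=\lambda_{n,2}=(1-\beta_n)r_n$ and $\lambda_{n,3}=(1-\beta_n)(1-\gamma_n)$.

**Lemma 1.3** *In this setting $\|x_n\|$ is nonincreasing, and the numbers*
$$\delta_n=\|x_n-y_n\|^2+\sum_{j=1}^3\big(\|T_jy_{n,j}\|^2+E_j(y_{n,j})\big)$$
*are summable. If $\{x_n\}$ has a strongly convergent subsequence, then it converges strongly to a point of $\Omega$.*

*Proof* Choose $\theta\in(0,1)$ with $r_n\le2\alpha\theta^2$. We have
$$\|x_n\|^2-\|y_n\|^2=\|x_n-y_n\|^2+2r_nE_1(x_n)+2r_nE_2(y_n)-2r_n\langle T_1x_n,x_n-y_n\rangle,$$
$$2r_n\langle T_1x_n,x_n-y_n\rangle\le\theta\|x_n-y_n\|^2+2\theta r_nE_1(x_n).$$
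With $t_n=y_n-(1-\gamma_n)T_3y_n$, we also have
$$\begin{aligned}\|y_n\|^2-\|t_n\|^2&=2(1-\gamma_n)E_3(y_n)-(1-\gamma_n)^2\|T_3y_n\|^2\\&\ge(1-\gamma_n)(\gamma_n-\kappa)\|T_3y_n\|^2.\end{aligned}\tag{1.6}$$
Hence the three terms on the right of
$$\frac{\|x_n\|^2-\|x_{n+1}\|^2}{1-\beta_n}=\big(\|x_n\|^2-\|y_n\|^2\big)+\big(\|y_n\|^2-\|t_n\|^2\big)+\beta_n\|x_n-t_n\|^2$$
are nonnegative and summable. The first controls $\|x_n-y_n\|^2$, $E_1(x_n)$ and $E_2(y_n)$, and therefore also $\|T_1x_n\|^2$ and $\|T_2y_n\|^2$. The other two then give $\sum(\beta_n+\gamma_n-\kappa)\|T_3y_n\|^2<\infty$. By (c) and (1.6), both $\|T_3y_n\|^2$ and $E_3(y_n)$ are summable.

Since $\delta_n\to0$, every strong cluster point $z$ lies in $\Omega\cap C$. Then $\|x_n-z\|$ is nonincreasing, so it tends to $0$. ∎

The last two lemmas serve the counterexamples. Estimate (1.7) below is Kobayashi's inequality [16]; we include a proof that also covers explicit steps.

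**Lemma 1.4** *Let $T:H\to H$ be monotone and Lipschitz on bounded sets, with $T0=0$. Let $\{v_m\}_{m\ge1}$ be orthonormal, and let $\zeta_m:[0,\tau_m]\to H$ be $C^1$ curves with $\zeta_m(0)=v_m$. Suppose that the numbers*
$$\rho_m=\|\zeta_m(\tau_m)-v_{m+1}\|+\int_0^{\tau_m}\|\zeta_m'+T\zeta_m\|\,dt+\|Tv_m\|\sqrt{\tau_m+2}$$
*satisfy $\sum\rho_m\le1/4$. Let $0<r_n\le1$ and $\sum r_n=\infty$. Then none of the following converges strongly when started at $v_1$:*

- *the solution of $\xi'=-T\xi$;*
- *the sequence $x_{n+1}=(I+r_nT)^{-1}x_n$;*
- *the sequence $x_{n+1}=x_n-r_nTx_n$, provided that $T$ is $1$-inverse-strongly monotone on the closed unit ball.*

*Proof* The flow and the steps are nonexpansive self-mappings of the unit ball. Let $\xi$ be the flow from $v_m$, and put $V=\|Tv_m\|$. Monotonicity gives $\|\xi'\|\le V$ and
$$\|\xi(\tau_m)-\zeta_m(\tau_m)\|\le\int_0^{\tau_m}\|\zeta_m'+T\zeta_m\|\,dt.$$

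Let $u_0=v_m$, and let $u_1,u_2,\dots$ be produced by either scheme with steps $s_1,s_2,\ldots\in(0,1]$. Put $t_n=s_1+\dots+s_n$ and $q_n(t)=\|u_n-\xi(t)\|^2$. With $v=(u_{n-1}-u_n)/s_n$,
$$s_nq_n'+q_n-q_{n-1}=2s_n\langle T\xi-v,u_n-\xi\rangle-s_n^2\|v\|^2\le0.$$
Indeed, the inner product is nonpositive for an implicit step. For an explicit step it is at most
$$-\|T\xi-v\|^2+s_n\|T\xi-v\|\|v\|\le s_n^2\|v\|^2/4.$$
Also $q_0(t)\le V^2t^2$ and $q_n(0)\le V^2t_n^2$. The right side of
$$q_n(t)\le V^2\Big((t_n-t)^2+\sum_{i\le n}s_i^2\Big)\tag{1.7}$$
satisfies the same differential recursion with equality, so (1.7) follows by induction on $n$.

Choosing $n$ with $\tau_m\le t_n<\tau_m+1$ gives $\|u_n-v_{m+1}\|\le\rho_m$. By nonexpansiveness and induction on $m$, each of the three orbits passes within $1/4$ of every $v_m$. None of them is therefore relatively compact. ∎

**Lemma 1.5** *Let $P_m:H\to H$ be continuous polynomials of degree at most $d_m$. Suppose that on each bounded set $\|D^kP_m\|\le k!K^{d_m}$ for all $k\ge0$ and all $m$. Let $0<a_m\le e^{-3U_m}$, where $\sum e^{-U_m}<\infty$ and $U_m\ge w_{d_m}$ for all large $m$. Then $\sum a_mP_m\in\mathcal E(w)$.*

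*Proof* The sequence $K^de^{-w_d}$ is bounded. Thus, for large $m$ and $k\le d_m$, we have $a_m\|D^kP_m\|\le K'k!e^{-w_k}e^{-U_m}$, where $w_0=0$. Higher derivatives vanish. Now sum over $m$. ∎

## 2 Convergence analysis

**Theorem 2.1** *Assume* (a)–(d), *and let $A$, $B$ and $S$ be gradients of real functions. If*
$$\sum_{k=1}^\infty\frac{w_k}{k^{7/3}}=\infty,\tag{2.1}$$
*then the sequence generated by* (1.1) *converges strongly to a point of $\Omega$.*

*Proof* We use the setting of Lemma 1.3. We may assume that every $\delta_n$ is positive, since otherwise some $x_n$ lies in $\Omega$.

Write $T_j=\nabla F_j$ with $F_j(0)=0$. On $C$, the function $F_j$ is convex and $0\le F_j\le E_j$. The gradient inequality therefore gives
$$\langle T_jx,z\rangle\le E_j(x)+E_j(z),\qquad x,z\in C.$$
Apply this with $x=y_{n,j}$, first to $z=y_{b,j}$ and then to $z=-cy_{b,j}$, where $0<c\le1$. Using (1.5) and $|\langle T_jy_{n,j},x_b-y_{b,j}\rangle|\le\delta_n+\delta_b$, we obtain, for all indices $n,b$,
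$$\langle x_n-x_{n+1},x_b\rangle\le K(\delta_n+\delta_b),\tag{2.2}$$
$$\langle x_{n+1}-x_n,x_b\rangle\le\frac Kc\Big(\delta_n+\delta_b+\sum_jE_j(-cy_{b,j})\Big).\tag{2.3}$$

We first divide the orbit into scales. For $i\ge0$ put
$$n_i=\min\{n:\delta_n\le e^{-i}\},\qquad z_i=x_{n_i},\qquad D_i=\sum_{n_i\le n<n_{i+1}}\delta_n.$$
Then $n_i\to\infty$ and $\sum D_i<\infty$. If $n_i\le n<n_{i+1}$ and $m\ge i$, then $\delta_{n_m}\le e^{-i}\le e\delta_n$.

Since $\|x_{n+1}\|\le\|x_n\|$, inequality (2.2) with $b=n_i$ gives $\|x_{n+1}-z_i\|^2\le\|x_n-z_i\|^2+K\delta_n$ for these $n$. Hence
$$\|z_{i+1}-z_i\|^2\le KD_i.\tag{2.4}$$
Now let $m>i$, $b=n_m$ and $c=\min\{1,(m-i)^2/(4N(m)^2)\}$. By (1.2),
$$E_j(-cy_{b,j})\le Ke^{m-i}e^{-m}\le K\delta_n.$$
Summing (2.3) over $n_i\le n<n_{i+1}$ gives
$$\langle z_{i+1}-z_i,z_m\rangle\le KD_i\Big(1+\frac{N(m)^2}{(m-i)^2}\Big).\tag{2.5}$$

Next we use (2.4) on the scales close to $m$, and (2.5) on the others. Put $L_m=\lceil N(m)^{2/3}\rceil$ and $l=m-L_m$. For fixed $i$ and large $m$ we have $l\ge i$, and
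$$\|z_i-z_m\|^2=\|z_l-z_m\|^2+\|z_i\|^2-\|z_l\|^2+2\langle z_l-z_i,z_m\rangle.$$
Estimate the first term by (2.4) and the Cauchy–Schwarz inequality, and the last by (2.5). The result is
$$\|z_i-z_m\|^2\le\varepsilon_i+K\sigma_m,\tag{2.6}$$
where
$$\varepsilon_i=\|z_i\|^2-\lim_n\|x_n\|^2+K\sum_{k\ge i}D_k,\qquad\sigma_m=\sum_{k=1}^m\min\Big\{L_m,\frac{L_m^3}{k^2}\Big\}D_{m-k}.$$
Clearly $\varepsilon_i\to0$.

It remains to show that $\liminf\sigma_m=0$. Since $L_i\le L_{i+k}\le L_i+3k^{2/3}$,
$$\sum_m\frac{\sigma_m}{L_m^2}\le\sum_iD_i\Big(\sum_{k\le L_i}\frac1{L_i}+\sum_{k>L_i}\frac{L_i+3k^{2/3}}{k^2}\Big)\le K\sum_iD_i<\infty.$$
On the other hand, $L_m^{-2}$ is comparable to $\sum_{k\ge N(m)}k^{-7/3}$, and (2.1) gives
$$\sum_{m\ge1}\sum_{k\ge N(m)}k^{-7/3}=\sum_k\lfloor w_k/2\rfloor k^{-7/3}=\infty.$$
So $\sigma_m\to0$ along a subsequence. By (2.6), the corresponding subsequence of $\{z_m\}$ is Cauchy, and Lemma 1.3 applies. ∎

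**Theorem 2.2** *Assume* (a)–(d), *and let $\beta_n$, $\gamma_n$ and $r_n$ be independent of $n$. If*
$$\sum_{k=1}^\infty\frac{\log w_k}{k^3}=\infty,\tag{2.7}$$
*then the sequence generated by* (1.1) *converges strongly to a point of $\Omega$. In particular, this conclusion holds when $A$, $B$ and $S$ are continuous polynomials.*

*Proof* We again use the setting of Lemma 1.3, and put $\Delta_i=\sum_{n\ge i}\delta_n$. For a lag $h\ge1$, let $d(n)=\|x_n-x_{n+h}\|^2$. The coefficients $\lambda_j$ in (1.5) do not depend on $n$. Hence, with $b=n+h$,
$$d(n)-d(n+1)\le2\sum_j\lambda_j\langle T_jy_{n,j}-T_jy_{b,j},y_{n,j}-y_{b,j}\rangle+K(\delta_n+\delta_b).\tag{2.8}$$

For $m\ge1$ put
$$M=2^{5^m},\qquad u_m=5\log M,\qquad N=N(u_m),\qquad D_m=\sum_{M\le n<M^5}\delta_n.$$
These index ranges are disjoint, so $\sum D_m<\infty$.

Among the $M$ multiples of $M$ in $[M^2,2M^2)$, choose $h=h_m$ such that
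$$\sum_{0\le n<M}\delta_{n+h}\le\Delta_0/M.$$
Among $h,2h,\dots,h^2$, choose $n_*$ such that $\sum_{n_*\le n<n_*+h}\delta_n\le\Delta_h/h$. Then $d(n_*)\le K\Delta_h$ by (1.5) and the Cauchy–Schwarz inequality. Also $n_*\le4M^4$ and $n_*+h\le M^5$.

Fix $i$, take $m$ large, and sum (2.8) over $i\le n<n_*$. Use (1.4) for $n<M$ and (1.3) for $n\ge M$, both with $u=u_m$. This gives
$$\|x_i-x_{i+h_m}\|^2\le K\Big(\Delta_i+\Delta_{h_m}+\frac{e^{4N}+N^2}M+N^2D_m\Big).\tag{2.9}$$
The two middle terms tend to $0$ as $m\to\infty$, because $N=o(\log M)$.

The number $N(u_m)^{-2}$ is comparable to $\sum_{k\ge N(u_m)}k^{-3}$. The number of indices $m$ with $2u_m\le w_k$ is $\log_5w_k+O(1)$. Thus (2.7) gives $\sum_mN(u_m)^{-2}=\infty$, and so $N(u_m)^2D_m\to0$ along a subsequence.

For fixed $i$ we have $\|x_{i+h_m}-x_{h_m}\|\to0$. Along the chosen subsequence, (2.9) therefore gives $\limsup\|x_i-x_{h_m}\|^2\le K\Delta_i$ for every $i$. This subsequence of $\{x_{h_m}\}$ is Cauchy, and Lemma 1.3 applies. ∎

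We turn to necessity. The next lemma provides a convex polynomial of degree $O(L^{3/2})$ whose gradient flow performs a quarter turn with error $O(1/L)$. For $z=(z_1,z_2)\in\mathbb R^2$ put
$$b=z_1+z_2+4/L,\qquad s=z_1/b,\qquad\Phi_L(z)=b^2\big(\cosh(Ls)-1\big).$$
This function is convex on $\{b>0\}$, being a series of positive multiples of the convex functions $(|z_1|^k/b^{k-1})^2$. Differentiation gives
$$\nabla\Phi_L(z)=L\sinh(Ls)\Big[\Big(z_2+\frac4L,\,-z_1\Big)+\frac{2b}L\tanh\Big(\frac{Ls}2\Big)(1,1)\Big].\tag{2.10}$$
In particular, on $[0,1]^2$ we have $|\nabla\Phi_L|\le KLe^L$ and $\nabla\Phi_L(0,z_2)=0$.

**Lemma 2.3** *For every large integer $L$ there is a strictly convex polynomial $p_L$ on $\mathbb R^2$, of degree at most $K_1L^{3/2}$ with $K_1$ absolute, such that $p_L(0)=0$, $\nabla p_L(0)=0$ and*
$$|\nabla p_L-\nabla\Phi_L|\le e^{-7L}\quad\text{on }[0,1]^2.$$

*Proof* We first approximate $\Phi_L$ on $Q=[-1/L,2]^2$, where $2/L\le b\le5$ and $|z_1|\le b$. Take $q$ from Lemma 1.1(ii) with $\varepsilon=1/4$, and put $\sigma=z_1q(b)$ and $\omega=1-bq(b)$. These are polynomials in $z$ of degree $O(\sqrt L)$. On $Q$ they satisfy
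$$|\sigma|\le5/4,\qquad|\omega|\le1/4,\qquad s=\sigma/(1-\omega).$$

Expand $\cosh(L\sigma/(1-\omega))-1$ as $\sum_jF_j(\sigma,\omega)$, where $F_j$ is a homogeneous polynomial of degree $j$. The function being expanded is bounded by $e^{5L}$ for complex $|\sigma|\le5/2$, $|\omega|\le1/2$. Cauchy's estimate gives $|F_j|\le2^{-j}e^{5L}$ on $Q$.

The polynomial $b^2F_j$ has degree $O(j\sqrt L)$ in $z$. By Markov's inequality, its first and second derivatives on $Q$ are at most $Kj^4L^22^{-j}e^{5L}$. Put $P=\sum_{j\le20L}b^2F_j$. Its degree $n$ is $O(L^{3/2})$, and for large $L$ we have, on $Q$,
$$|\nabla P-\nabla\Phi_L|\le e^{-8L},\qquad\nabla^2P\ge-e^{-8L}I,\qquad\|\nabla^2P\|\le e^{6L}.\tag{2.11}$$

Next we make the approximation convex on the whole plane. Put $\gamma(z)=\max\{g(z_1),g(z_2)\}$, so that $\gamma\ge L^{-1/2}$ outside $Q$. Lemma 1.1(i), applied in each variable, gives
$$\|\nabla^2P(z)\|\le e^{6L+2n\gamma(z)},\qquad z\in\mathbb R^2.\tag{2.12}$$
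Let $d$ be the least even integer with $d\ge2n+14L^{3/2}$, and put
$$\psi(t)=\mathrm{Ch}_d(t)+2+3d^4t^2,\qquad W(z)=e^{-8L}\big(\psi(z_1)+\psi(z_2)\big)^2.$$
We have $|\mathrm{Ch}_d''|\le4d^4$ on $[0,1]$, and $\mathrm{Ch}_d''\ge0$ elsewhere. Thus $\psi''>1$ and $\psi\ge\frac12e^{dg}$ on $\mathbb R$. It follows that
$$\nabla^2W>e^{-8L+d\gamma}I.$$
Hence $\nabla^2(P+W)$ is positive definite: on $Q$ by (2.11), and outside $Q$ by (2.12).

On $[0,1]^2$ we have $|\nabla W|\le Kd^8e^{-8L}$. Since $\nabla\Phi_L(0)=0$, subtracting from $P+W$ its affine Taylor part at $0$ gives the required polynomial. ∎

**Theorem 2.4** *Let $w$ be a weight with $\sum w_kk^{-7/3}<\infty$. There is a convex function $f:\ell^2\to\mathbb R$, with unique minimizer $0$, such that $\nabla f\in\mathcal E(w)$ and $\nabla f$ is $1$-inverse-strongly monotone on the closed unit ball, and there is a unit vector $x_0$ with the following property. Whenever $0<r_n\le1$ and $\sum r_n=\infty$, neither*
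$$x_{n+1}=(I+r_n\nabla f)^{-1}x_n\quad\text{nor}\quad x_{n+1}=x_n-r_n\nabla f(x_n)$$
*converges strongly. The gradient flow from $x_0$ does not converge strongly either.*

*Proof* Put $k_j=\lceil K_12^{3j/2}\rceil$ and $\nu_j=\lceil2^{-j}w_{k_{j+1}}\rceil$. Let $L_1\le L_2\le\cdots$ list each number $2^j$, $j\ge j_0$, exactly $\nu_j$ times. Then $L_{m+1}\le2L_m$ and
$$\sum_m\frac1{L_m}\le\sum_{j\ge j_0}\big(2^{-j}+Kw_{k_{j+1}}k_{j+1}^{-4/3}\big).\tag{2.13}$$
The series on the right converges, because $w$ is increasing, $k_j$ grows geometrically and $\sum w_kk^{-7/3}<\infty$. Its sum is therefore arbitrarily small for large $j_0$.

Let $\{v_m\}$ be the standard basis, and let $0<\eta\le1$. Define
$$U_m=L_1+\dots+L_m,\qquad a_m=\eta e^{-3U_m},$$
$$f(x)=\sum_ma_m\,p_{L_m}\big(\langle x,v_m\rangle,\langle x,v_{m+1}\rangle\big).$$
If $L_m=2^j$ with $j>j_0$, then $p_{L_m}$ has degree at most $k_j$, and $U_m\ge2^{j-1}\nu_{j-1}\ge w_{k_j}$. On $[0,1]^2$, both $p_L$ and $\nabla p_L$ are bounded by $KLe^L$. Lemmas 1.1(i) and 1.5 show that $f$ is well defined and that $T=\nabla f\in\mathcal E(w)$. The function $f$ is convex and nonnegative, and it vanishes only at $0$.

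Once $j_0$ is fixed, choose $\eta$ so that $0\le\nabla^2f\le I$ on the unit ball. There $Tx-Ty$ is the image of $x-y$ under a self-adjoint operator between $0$ and $I$, so $T$ is $1$-inverse-strongly monotone. The constants below depend on neither $\eta$ nor $j_0$.

Fix $m$ and write $L=L_m$. Let $\zeta_m=\cos\theta\,v_m+\sin\theta\,v_{m+1}$, where
$$\theta(0)=0,\qquad\theta'=a_mL\sinh\Big(\frac{L\cos\theta}{\cos\theta+\sin\theta+4/L}\Big).$$
Stop at the time $\tau_m$ when $\theta=\pi/2-1/L$. Until then the argument of $\sinh$ is at least $1/6$. Hence $\theta'\ge a_m$ and $\tau_m\le2/a_m$. By (2.10), in the plane of $v_m$ and $v_{m+1}$,
$$\|\zeta_m'+a_m\nabla\Phi_L(\cos\theta,\sin\theta)\|\le K\theta'/L.$$

Only the terms of $f$ with indices $m-1$, $m$ and $m+1$ contribute to $T\zeta_m$.

- In term $m$, replacing $p_L$ by $\Phi_L$ changes the gradient by at most $a_me^{-7L}$.
- Term $m-1$, if present, is evaluated at $(0,\cos\theta)$. Its gradient has norm at most $a_{m-1}e^{-7L_{m-1}}\le a_me^{-L/2}$.
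- The gradient of term $m+1$ has norm at most $Ka_{m+1}L_{m+1}e^{L_{m+1}}\le Ka_m/L$.

Therefore $\|\zeta_m'+T\zeta_m\|\le K\theta'/L$. Moreover, $\|\zeta_m(\tau_m)-v_{m+1}\|\le1/L$ and
$$\|Tv_m\|\sqrt{\tau_m+2}\le K\sqrt{a_m}\,Le^L\le K/L.$$
Thus $\rho_m\le K/L_m$. By (2.13), Lemma 1.4 applies with $x_0=v_1$ when $j_0$ is large. ∎

Without a potential, far more regular counterexamples exist. A skew linear term can keep the orbit moving while a much weaker nonlinear term carries it into the next subspace.

**Theorem 2.5** *Let $w$ be a weight with $\sum k^{-3}\log^2k\,\log w_k<\infty$. There are a monotone operator $T\in\mathcal E(w)$ on $\ell^2$, with $T0=0$, and a point $x_0$ such that $x_{n+1}=(I+r_nT)^{-1}x_n$ fails to converge strongly whenever $0<r_n\le1$ and $\sum r_n=\infty$.*

*Proof* Let $G$ be the complex space $L^2([-1,1],(1-|s|)ds)$, regarded as a real Hilbert space. Let $M$ be multiplication by $is$, and let $v$ be the constant function $1$. Then $M$ is skew-adjoint, $\|M\|=\|v\|=1$, and
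$$\varphi(t):=\langle e^{-tM}v,v\rangle=2(1-\cos t)/t^2$$
is integrable, with values in $[0,1]$.

We first construct a monotone polynomial on $G\times\mathbb R$. For large $L$, take $q$ from Lemma 1.1(ii) with $\varepsilon=L^{-9}$. Put $b=y+1/L$, $\omega(b)=1-bq(b)$ and $\chi(y)=q(b)^2+q'(b)$. Since
$$\chi=-\omega(1-\omega)/b^2-\omega'/b,$$
Markov's inequality gives $|\chi|\le L^{-5}$ on $[0,1]$. Define $\psi$ by $\psi''=1+L^{10}\chi^2$ and $\psi(0)=\psi'(0)=0$, and set
$$W(X,y)=L^{-5}\big(\psi(y)+\|X\|^2\big)^2,$$
$$R_L(X,y)=\big(X,-\|X\|^2q(b)\big)+\nabla W(X,y).$$

In a direction $(V,t)$, the derivative of the first term of $R_L$ has the quadratic form
$$\|V-tq(b)X\|^2-\|X\|^2\chi(y)t^2.$$
The Hessian of $W$ contributes at least $2L^{-5}\|X\|^2\psi''(y)t^2\ge\|X\|^2|\chi(y)|t^2$. So $R_L$ is monotone. It vanishes at $0$ and has degree $O(\sqrt L\log L)$. Since $1\le\psi''\le2$ on $[0,1]$,
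$$\big\|R_L(X,y)-(X,-\|X\|^2/b)\big\|\le KL^{-5}(\|X\|+y)\tag{2.14}$$
for $\|X\|\le1$ and $0\le y\le1$. In particular, $\|R_L\|\le KL$ there.

Next we choose the scales. Let $k_j=\lceil K_2j2^{j/2}\rceil$, with $K_2$ absolute, bound the degree of $R_{2^j}$. Put $\nu_j=\lceil3\log(3w_{k_{j+1}})\rceil$. Let $L_1\le L_2\le\cdots$ list each $2^j$, $j\ge j_0$, exactly $\nu_j$ times. The number $2^{-j}$ is comparable to $k_j^{-2}\log^2k_j$. As in (2.13), the hypothesis therefore makes $\sum1/L_m$ arbitrarily small for large $j_0$. Define
$$s_1=L_1^{-5},\qquad a_m=s_m^{3/2},\qquad s_{m+1}=a_mL_m^{-3}.$$
By induction, $s_m\le L_m^{-5}$ and $a_m\le e^{-3U_m}$, where $U_m=\frac13(3/2)^m$. If $L_m=2^j$ with $j>j_0$, then $m\ge\nu_{j-1}$, and so $U_m\ge w_{k_j}$.

Let $H=\bigoplus_{m\ge1}G$, which is isometric to $\ell^2$. For $x=(X_m)$ put $\Pi_mx=(X_m,\langle X_{m+1},v\rangle)$ and
$$Tx=(s_mMX_m)_{m\ge1}+\sum_ma_m\Pi_m^*R_{L_m}(\Pi_mx).$$
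This operator is monotone, and $T0=0$. Lemma 1.1(i), applied to $q(y+1/L)$ and $\psi(y)$, and Lemma 1.5 give $T\in\mathcal E(w)$.

Let $v_m$ be the copy of $v$ in the $m$th summand, and write $L=L_m$. For $0\le t\le\tau_m=(\log L)/a_m$, let the only nonzero components of $\zeta_m(t)$ be
$$X_m=e^{-a_mt}e^{-s_mtM}v,\qquad X_{m+1}=y(t)v,$$
where
$$y(t)=\sqrt{1+L^{-2}-e^{-2a_mt}}-1/L.$$
Then $\zeta_m(0)=v_m$, $\|\zeta_m(\tau_m)-v_{m+1}\|\le2/L$, $0\le y\le1$, and
$$X_m'=-s_mMX_m-a_mX_m,\qquad y'=\frac{a_m\|X_m\|^2}{y+1/L}.$$

There are four contributions to $\zeta_m'+T\zeta_m$. They come from the error (2.14) in term $m$, the skew part on summand $m+1$, term $m+1$, and term $m-1$ if present. In this order,
$$\|\zeta_m'+T\zeta_m\|\le Ka_mL^{-5}+s_{m+1}+Ka_{m+1}L_{m+1}+Ka_{m-1}L_{m-1}^{-5}\varphi(s_mt).$$
The right side is at most $KL^{-2}(a_m+s_m\varphi(s_mt))$, so its integral over $[0,\tau_m]$ is at most $K/L$. Finally, $\|Tv_m\|\le Ks_m$, which gives
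$$\|Tv_m\|\sqrt{\tau_m+2}\le Ks_m^{1/4}\sqrt{\log L}\le K/L.$$
Thus $\rho_m\le K/L_m$ with $K$ absolute, and Lemma 1.4 applies for large $j_0$. ∎

Theorems 2.1 and 2.4 are exactly complementary. Between Theorems 2.2 and 2.5 there remains the factor $\log^2k$, which we have not removed. It does not affect the critical exponent.

**Corollary 2.6** *Consider the iteration $x_{n+1}=(I+T)^{-1}x_n$ on $\ell^2$, for monotone operators $T\in\mathcal E(w)$ that have a zero.*

(i) *Let $w_k=k^\theta$, $\theta>1$. It converges strongly for all such gradients $T$ and all $x_0$ if and only if $\theta\ge4/3$.*

(ii) *Let $w_k=k\exp(k^\theta)$, $\theta>0$. It converges strongly for all such $T$ and all $x_0$ if and only if $\theta\ge2$.*

## 3 Applications

We begin with convex minimization.

**Theorem 3.1** *Let $w$ be a weight, and let $\mathcal F$ be the class of convex functions $f:\ell^2\to\mathbb R$ that have a minimizer and satisfy $\nabla f\in\mathcal E(w)$. The following are equivalent.*

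(i) $\sum w_kk^{-7/3}=\infty$.

(ii) *For every $f\in\mathcal F$, every starting point and every constant step $r>0$, the proximal point algorithm converges strongly to a minimizer.*

(iii) *For every $f\in\mathcal F$ and every closed ball, centered at a minimizer, on which $\nabla f$ is $\Lambda$-Lipschitz, the gradient method started in that ball with a constant step $r\in(0,2/\Lambda)$ converges strongly to a minimizer.*

*Proof* Assume (i), and take $S=I$, $\kappa=0$, $\beta_n=0$ and $\gamma_n=1/2$ in Theorem 2.1. The choice $A=0$, $B=\nabla f$ gives (ii). The choice $A=\nabla f$, $B=0$ gives (iii), because $0\le\nabla^2f\le\Lambda I$ on the ball makes $\nabla f$ inverse-strongly monotone there with constant $1/\Lambda$. If (i) fails, Theorem 2.4 with $r_n=1$ refutes both (ii) and (iii). ∎

Taking $w_k=k^{5/4}$ in Theorem 2.4 shows that Baillon's phenomenon for evolution equations persists for entire functions.

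**Corollary 3.2** *There is an entire convex function $f$ on $\ell^2$, with a unique minimizer, for which some solution of $\xi'+\nabla f(\xi)=0$ does not converge in norm.*

For polynomial operators, the argument behind Theorem 2.2 is purely algebraic. It therefore extends to unbounded operators.

**Theorem 3.3** *Let $V$ be a linear subspace of $H$, and let $\mathcal T$ be a monotone mapping of $V$ into its algebraic dual. Suppose that, for some $d\ge1$, the function $t\mapsto\mathcal T(x+ty)(z)$ is a polynomial of degree at most $d$ for all $x,y,z\in V$. Let $B$ be a possibly set-valued maximal monotone operator on $H$, with $\operatorname{Dom}(B)\subset V$, such that*
$$u\in Bx\quad\Longrightarrow\quad\langle u,z\rangle=\mathcal T(x)(z)\quad\text{for all }z\in V.$$
*If $B^{-1}(0)\neq\emptyset$, then $x_{n+1}=(I+rB)^{-1}x_n$ converges strongly to a zero of $B$, for every $r>0$ and every $x_0\in H$.*

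*Proof* Translate a zero of $B$ to the origin, and put $E(x)=\mathcal T(x)(x)$. In the proof of Lemma 1.2, the function $h$ is now itself a polynomial. Taking $N=d$ and no remainder gives
$$(\mathcal T(x)-\mathcal T(y))(x-y)\le Kd^2\big(E(x)+E(y)\big),\qquad x,y\in V.$$
The numbers
$$\delta_n=\|x_{n-1}\|^2-\|x_n\|^2=2rE(x_n)+\|x_{n-1}-x_n\|^2$$
are nonnegative and summable. Since $x_{n-1}-x_n\in rBx_n$, expanding the square gives
$$\|x_{n-1}-x_{n+h-1}\|^2-\|x_n-x_{n+h}\|^2\le Kd^2(\delta_n+\delta_{n+h}).$$
For fixed $h$ we have $\|x_n-x_{n+h}\|\to0$. Summing over $n>i$ yields
$$\|x_i-x_{i+h}\|^2\le2Kd^2\sum_{n>i}\delta_n,$$
uniformly in $h$. The sequence is thus Cauchy. Its limit is a zero of $B$ because the graph of $B$ is closed. ∎

Applying this theorem to $B=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ gives a result on minimax problems.

**Corollary 3.4** *Let $\mathcal L$ be a continuous convex-concave polynomial on a product of two Hilbert spaces. If $\mathcal L$ has a saddle point, then the proximal point algorithm with any constant step converges strongly to a saddle point from every starting point.*
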